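# From Constraint Degree to Segment Budget: What Two Ray Segments Can and Cannot Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

A ray parametrisation with $A$ interior anchors and $K$ feasible segments per ray may reach only part of a non-convex set. PRISM searches $K\in\{1,2\}$ and compensates with anchors, without a bound on how many it will need. We show that the degree of the constraints decides whether such a bound exists.

Consider a fixed convex body in $\mathbb R^d$ cut by $m$ polynomial inequalities. If they are quadratic, then for every distribution of strictly feasible targets, $\lceil 2^{O(m\log(m+1))}\ln(1/\delta)\rceil$ anchors reach mass $1-\delta$ at $K=2$, whatever the dimension and coefficients. Three examples show that little can be improved. At $K=1$ no such bound exists. Exponentially many anchors can be necessary even at $K=\lfloor m/12\rfloor$. With cubic constraints no such bound exists at $K=\lfloor m/2\rfloor$, already in $\mathbb R^3$.

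Covering the whole set has a different threshold. For $d\ge2$, all quadratically constrained sets that are the closure of their strictly feasible points have a finite cover by interior anchors exactly when $K\ge\lfloor d/2\rfloor+1$. All results concern reachability, not training.

## 1 Introduction

Fixing the number of segments in a ray-based solver assumes that anchors can make up the difference. PRISM (Anonymous, 2027) emits a solution on one of the first $K$ feasible segments of a ray from one of $A$ anchors. Its approximation theorem assumes that a finite $(A,K)$ cover exists, and its gap bound pays for the target mass left unreached. Its separation theorem concerns a single anchor. This leaves open which constraint classes can be covered at a small $K$, and with how many anchors.

We study a convex body cut by $m$ polynomial inequalities. The quadratic case includes every compact, strictly feasible set given by quadratic inequalities and linear equalities. One anchor with $m+1$ segments always covers such a set, because each constraint removes at most one interval from a chord. The same count applies to cubic constraints.

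With fewer segments the two degrees behave differently. If a quadratic constraint is almost active at the anchor, the interval it removes begins almost at the anchor. That interval can contain those removed by the other constraints, and PRISM charges for a long gap only once. We show that some anchor does this for a fraction of the targets that depends only on $m$.

**Contributions.** **(i) Two segments for quadratic constraints.** For any distribution of strictly feasible targets, one interior anchor reaches mass at least $(m+2)^{-7(m+2)}$ at $K=2$ (Thm. 4.1). **(ii) Limits of improvement.** The segment count and the degree in this statement are both optimal, and the exponent is optimal up to a factor $O(\log m)$ (Thm. 4.2). **(iii) The threshold for whole-set covers.** For quadratic sets in $\mathbb R^d$ whose strictly feasible points are dense, $\lfloor d/2\rfloor+1$ segments always permit a finite cover by interior anchors, and $\lfloor d/2\rfloor$ may not (Thm. 4.3).

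## 2 Related Work

**Ray coordinates.** RAYEN (Tordesillas et al., 2023) and HoP (Deng et al., 2025) use one anchor and one segment, on convex and star-shaped sets respectively. PRISM introduces the $(A,K)$ budget. It shows that one anchor on $C$ nested annuli needs $C+1$ segments, and that two anchors at $K=2$ can fail on two thin annuli. Separating two annuli takes a quartic inequality. Our obstruction needs only cubics and defeats any prescribed number of anchors.

**Seeing through walls.** A $k$-modem sees through $k$ walls (Aichholzer et al., 2009), and $O(n/k)$ of them illuminate an $n$-gon (Duque & Hidalgo-Toscano, 2014). Fulek et al. (2009) bound how many disjoint convex sets the rays from one well-chosen point meet. Karavelas & Tsigaridas (2008) note that a curved planar gallery can need infinitely many ordinary guards. The failures at $K=1$ below are instances of this known phenomenon. The positive results, the cubic obstruction and the threshold in dimension $d$ are, to our knowledge, new.

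**Few constraints.** Sets defined by a fixed number of quadratic inequalities have Betti numbers polynomial in the dimension (Barvinok, 1997). Coste & Moussa (2010) prove a similar bound for geodesic diameter. Keller & Perles (2025) bound the number of isolated points in the complement of a few convex sets. These bounds grow with $d$, whereas ours does not.

**Borrowed techniques.** Our ladders follow the pivot argument for Ramsey's theorem (Erdős & Szekeres, 1935). We sample them using randomised response (Warner, 1965), and use bounded likelihood ratios as in adaptive data analysis (Dwork et al., 2015). Points at widely separated scales are a standard tool in discrete geometry (Bukh et al., 2011; Pór, 2018).

## 3 Method

**Problem setting.** Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $g_1,\dots,g_m$ be polynomials, $m\ge1$. Put

$$Y=\{y\in\Omega: g_j(y)\ge0\ \forall j\},\qquad Y^\circ=\{y\in\operatorname{int}\Omega: g_j(y)>0\ \forall j\}.$$

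We assume $Y^\circ\neq\emptyset$ and call its points *strictly feasible*. The set $Y$ is *quadratic* or *cubic* if all $g_j$ have degree at most 2 or 3. Any number of convex constraints can be absorbed into $\Omega$ without counting towards $m$. Linear equalities are handled by working in their affine subspace.

**Definition 3.1 (Segments and gaps).** For $a,y\in Y$, let $s_a(y)$ be the number of connected components of $Y\cap[a,y]$. The components of $[a,y]\setminus Y$ are the *gaps*, and there are $s_a(y)-1$ of them. Put $\operatorname{Star}_K(a)=\{y\in Y:s_a(y)\le K\}$.

**Definition 3.2 (Cover).** An *$(A,K)$ cover* consists of anchors $a_1,\dots,a_A\in\operatorname{int}Y$ with $Y=\bigcup_i\operatorname{Star}_K(a_i)$.

These agree with PRISM's definitions. Each star is Borel, being the intersection of $\Omega$ with a semialgebraic set. A polynomial of degree at most 3 that is nonnegative at both ends of a chord is negative on at most one subinterval. Hence $s_a(y)\le m+1$ on quadratic and cubic sets.

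### 3.1 Leading Constraints

For the rest of this section $Y$ is quadratic. For $y\in Y^\circ$ and $a\in\Omega$, the constraints restrict to the chord as

$$\varphi_j(t):=g_j\big((1-t)y+ta\big)=g_j(y)(1-t)(1-r_jt)+t^2g_j(a),\tag{1}$$

where

$$r_j=r_j(a;y):=-1-\frac{\nabla g_j(y)\cdot(a-y)}{g_j(y)}.$$

Indeed, both sides of Eq. 1 have the same values at $0$ and $1$ and the same derivative at $0$. If $g_k(a)=0$ and $r_k>1$, constraint $k$ removes the whole interval $(1/r_k,1)$. If moreover $a\in Y$, no constraint with $r_j\le r_k$ removes anything outside it.

For $S\subseteq[m]$, define the *lead* $\chi(a;y,S)$ to be $0$ if $r_j\le1$ for all $j\in S$. Otherwise it is the least $j\in S$ maximising $r_j$. Each $r_j$ is affine in $a$, so **every level set of $\chi(\cdot\,;y,S)$ is convex**.

A point $a\in\Omega$ is *$(k,\varepsilon)$-tight* if $g_k(a)=\min_jg_j(a)=\varepsilon$. For $\varepsilon>0$, let $e_\varepsilon(a,y)$ be the first point on the way from $y$ to $a$ at which $\min_jg_j\le\varepsilon$, or $a$ if there is none. If $a,y\in Y^\circ$, then $e_\varepsilon(a,y)\in Y^\circ$.

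### 3.2 Anchors from Ladders

Take points $y_1,\dots,y_N\in Y^\circ$, where $N=m+2$, and symbols $k_1,\dots,k_{N-1}\in\{0,\dots,m\}$. Put $S_i=[m]\setminus\{k_1,\dots,k_{i-1}\}$. These data form a *ladder* if

$$\chi(y_j;y_i,S_i)=k_i\qquad\text{for all }i<j.\tag{2}$$

Whether or not Eq. 2 holds, we construct candidate anchors as follows. Let $L$ be the least $i$ with $k_i=0$, or $N-1$ if there is none, and start from $a_L=y_{L+1}$. Call an index $i\le L$ *active* if $i=L$ or $a_i$ is $(k_i,\varepsilon)$-tight. For $i=L,\dots,2$, put

$$a_{i-1}=\begin{cases}e_\varepsilon(a_i,y_i)&\text{if }i\text{ is active},\\ a_i&\text{otherwise}.\end{cases}\tag{3}$$

Then $a_i\in Y^\circ\cap\operatorname{conv}(y_{i+1},\dots,y_N)$. It is a Borel function of these later points and the symbols. We will show that on a ladder some $a_i$ reaches $y_i$. We then sample ladders so that each $y_i$ remains sufficiently random given everything else.

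## 4 Theory

**Theorem 4.1 (Two segments suffice for quadratic constraints).** *Let $Y$ be quadratic with $m$ constraints, let $\mu$ be a Borel probability measure on $Y^\circ$, and put $N=m+2$. Some $a\in Y^\circ$ satisfies*

$$\mu(\operatorname{Star}_2(a))\ge N^{-7N}.$$

*Consequently, for $0<\delta<1$, some $\lceil N^{7N}\ln(1/\delta)\rceil$ anchors in $Y^\circ$ reach mass at least $1-\delta$ at $K=2$.* (Proof: App. A.1.)

**Boundary optima.** Suppose $Y=\overline{Y^\circ}$, and let $y^\star(x)\in Y$ be the optimum of a random instance $x$. Fix $\rho>0$ and a dense sequence in $Y^\circ$. Replace $y^\star(x)$ by the first point of the sequence within distance $\rho$, and apply the theorem. For $L_f$-Lipschitz objectives this gives reachable points with expected gap at most $L_f(\rho+\delta\operatorname{diam}Y)$. The number of anchors does not depend on $\rho$.

**Theorem 4.2 (Limits of improvement).** *In each part, $\mu$ is a probability measure on $Y^\circ$, and the bound holds for every $a\in Y$, including boundary points.*

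***(i)*** *For every $\delta>0$ there are a quadratic set with $m=1$, $d=2$ and a measure with $\mu(\operatorname{Star}_1(a))\le\delta$.*

***(ii)*** *For every even $m$ there are a quadratic set with $m$ constraints in $\mathbb R^{m/2}$ and a measure with $\mu(\operatorname{Star}_K(a))\le2e^{-m/36}$ for all $K\le1+m/12$.*

***(iii)*** *For all $K,n\ge1$ there are a cubic set with $2K$ constraints in $\mathbb R^3$ and a measure with $\mu(\operatorname{Star}_K(a))\le6/n$.*

(Proof: App. A.2.)

For even $m\ge12$, the worst-case number of anchors needed to reach half the mass of a quadratic set at $K=2$ therefore lies between $\frac14e^{m/36}$ and $(m+2)^{7(m+2)}$. For cubic sets it is unbounded from $m=4$ on.

**Theorem 4.3 (Threshold for whole-set covers).** *Let $d\ge2$ and $\kappa=\lfloor d/2\rfloor$.*

***(i)*** *Every quadratic set $Y\subset\mathbb R^d$ with $Y=\overline{Y^\circ}$ has an $(A,\kappa+1)$ cover for some finite $A$, whatever the number of constraints.*

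***(ii)*** *Some such set, with $\kappa$ constraints, has no $(A,\kappa)$ cover for any finite $A$.*

(Proof: App. A.3.)

Thus a finite cover at $K=2$ is automatic on this class exactly when $d\le3$. The table collects the segment thresholds. Its first and last rows concern strictly feasible targets.

| Constraints | Requirement | Can fail | Always suffices |
|---|---|---|---|
| Quadratic | Mass $1-\delta$, with $A$ bounded in terms of $m,\delta$ | $K=1$ | $K=2$ |
| Quadratic, $Y=\overline{Y^\circ}$ | Whole set, with $A$ finite | $K=\lfloor d/2\rfloor$ | $K=\lfloor d/2\rfloor+1$ |
| Cubic | Mass $1-\delta$, with $A$ bounded in terms of $m,\delta$ | $K=\lfloor m/2\rfloor$ | $K=m+1$ |

## 5 Examples

### 5.1 Degree: Can Every Anchor Be Forced to Cross Many Gaps?

Use homogeneous coordinates $(x_0,x_1,x_2,x_3)$, with $x_0=1$ on $\mathbb R^3$. For $i=1,\dots,K$, put

$$F_i(x)=x_0^2x_3-(4i+1)x_0x_1x_2+2i(2i+1)x_1^3,\qquad G_i(x)=F_i(x_3,x_2,x_1,x_0).\tag{4}$$

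Thm. 4.2(iii) imposes $F_i,G_i\ge0$ on the convex hull of an arc of the curve $(t,t^2,t^3)$. The targets lie near the curve at widely separated values of $t$. After rescaling, the chord to a given anchor from all but six targets initially changes essentially only $x_0$ or only $x_3$. In either direction Eq. 4 cuts $K$ separate gaps.

### 5.2 Measurement: Does High Coverage Imply a Finite Cover?

Thm. 4.3(ii) uses

$$Y_d=\{x\in[0,1]^d:\ x_{2i-1}^2\ge x_{2i-2}x_{2i}\ \text{ for }1\le i\le\kappa\},\qquad x_0=1.\tag{5}$$

For instance, $Y_4=\{x\in[0,1]^4:x_1^2\ge x_2,\ x_3^2\ge x_2x_4\}$ has no finite cover at $K=2$. Yet by Thm. 4.1, an absolute constant number of anchors reaches 99% of any distribution on $Y_4^\circ$ at $K=2$.

The anchors cannot simply be chosen among the targets. For every $n$, the set $Y_4^\circ$ contains $n$ points none of which reaches another at $K=2$ (App. A.3).

## 6 Discussion and Limitations

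**Anchor placement.** PRISM draws candidate anchors from deep points. Eq. 3 also produces points close to a constraint boundary, where one long gap can contain many others. Such points are natural additions to a candidate pool, although we have not tested how well they train.

**Limitations.** The feasible set is fixed, and nonlinear equalities are not covered. The anchors of Thm. 4.1 depend on $\mu$, and we give no lower bound on their distance from the boundary. The factor $\log m$ between the two exponents remains open. Thm. 4.3(i) gives no bound on $A$. Thm. 4.3(ii) relies on PRISM's requirement that anchors be interior: the boundary point $(1,\dots,1)$ reaches all of $Y_d$ with two segments. Thm. 4.2 does not rely on that requirement.

**Conclusion.** For reaching most strictly feasible targets with boundedly many anchors, two segments suffice under quadratic constraints in every dimension. Under cubic constraints the segment budget must grow linearly with the number of constraints.

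## References

O. Aichholzer, R. Fabila-Monroy, D. Flores-Peñaloza, T. Hackl, C. Huemer, J. Urrutia, and B. Vogtenhuber. Modem illumination of monotone polygons. In *EuroCG*, 2009.

Anonymous. PRISM: From feasible geometry to routing capacity in learning to optimize. Submitted to *ICLR*, 2027.

A. Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. *Mathematische Zeitschrift*, 225, 1997.

B. Bukh, J. Matoušek, and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 182, 2011.

M. Coste and S. Moussa. Geodesic diameter of sets defined by few quadratic equations and inequalities. arXiv:1009.0452, 2010.

K. Deng, H. Zhang, J. Lu, and H. Sun. HoP: Homeomorphic polar learning for hard constrained optimization. arXiv:2502.00304, 2025.

F. Duque and C. Hidalgo-Toscano. An upper bound on the k-modem illumination problem. arXiv:1410.4099, 2014.

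C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2, 1935.

R. Fulek, A. F. Holmsen, and J. Pach. Intersecting convex sets by rays. *Discrete & Computational Geometry*, 42(3):343–358, 2009.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

M. I. Karavelas and E. P. Tsigaridas. Guarding curvilinear art galleries with vertex or point guards. arXiv:0802.2594, 2008.

C. Keller and M. A. Perles. Complements of finite unions of convex sets. arXiv:2508.19413, 2025.

A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv preprint, 2018.

J. Tordesillas et al. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.

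S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60, 1965.

## A Proofs

### A.1 Proof of Theorem 4.1

**Lemma A.1 (Merging gaps).** *Let $Y$ be quadratic, $y\in Y^\circ$ and $S\subseteq[m]$. Consider the statement*

$$s_a(y)\le2,\quad\text{or}\quad e_\varepsilon(a,y)\text{ is }(h,\varepsilon)\text{-tight for some }h\notin S.\tag{6}$$

***(a)*** *If $a\in Y^\circ$ and $\chi(a;y,S)=0$, then Eq. 6 holds for all small $\varepsilon$.*

***(b)*** *Let $P\subset\Omega$ be compact, with $\chi(\cdot\,;y,S)=k\ne0$ on $P$. For all small $\varepsilon$, Eq. 6 holds for every $(k,\varepsilon)$-tight $a\in P$.*

*Proof.* Put $g_{\min}=\min_jg_j(y)$ and take $\varepsilon<g_{\min}$. If the chord leaves $Y$, then $b=e_\varepsilon(a,y)$ is $(h,\varepsilon)$-tight for some $h$.

(a) For $j\in S$, Eq. 1 gives

$$\varphi_j(t)\ge(1-t)^2g_j(y)+t^2g_j(a)\ge\tfrac12\min\{g_j(y),g_j(a)\}.$$

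For small $\varepsilon$ this excludes $h\in S$.

(b) Put $t^*=1/r_k(a;y)$. By compactness there is $c>0$ with $c\le t^*\le1-c$ for all $a\in P$. Put $C=4/(c\,g_{\min})$ and assume $C\varepsilon<c/2$.

The concave function $g_k(y)(1-t)(t/t^*-1)$ is at least $2\varepsilon$ at both ends of $J=[t^*+C\varepsilon,\,1-C\varepsilon]$. Since $g_k(a)=\varepsilon$, Eq. 1 gives $\varphi_k<0$ on $J$. So $b$ is $(h,\varepsilon)$-tight for some $h$, and its parameter satisfies $t_b<t^*+C\varepsilon$.

Suppose $h\in S$, so that $r_h\le r_k$. If $t_b<t^*$, then

$$\varepsilon=\varphi_h(t_b)\ge g_h(y)(1-t_b)(1-t_b/t^*)\ge c\,g_{\min}(t^*-t_b).$$

Hence $t_b\ge t^*-C\varepsilon$ in every case.

The interval $[0,t_b]$ is feasible and $J$ is infeasible. Two intervals remain, $[t_b,t^*+C\varepsilon]$ and $[1-C\varepsilon,1]$. Each has length at most $2C\varepsilon$. Each has an endpoint $t_0$, namely $t_b$ or $1$, at which all $\varphi_j\ge\varepsilon$.

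We claim that the feasible part of each is an interval containing $t_0$. Otherwise an infeasible parameter lies between $t_0$ and a feasible one. Some $\varphi_j$ then has two roots within $2C\varepsilon$ of $t_0$. If $\Lambda$ bounds the $t^2$ coefficients of all $\varphi_j$ in absolute value over $a\in P$, this gives

$$\varepsilon\le\varphi_j(t_0)\le\Lambda(2C\varepsilon)^2,$$

which is false for small $\varepsilon$. Therefore $s_a(y)=2$. All constants are uniform over $P$. □

**Step 1 (every ladder contains a reached target).** Fix a ladder. We show that for all small $\varepsilon$, some $i\le L$ has $s_{a_i}(y_i)\le2$.

Eq. 2 gives $k_i\in S_i\cup\{0\}$, so the nonzero symbols are distinct. There are $m+1$ symbols, so $k_L=0$. For $i<L$, convexity of the level sets gives $\chi(\cdot\,;y_i,S_i)=k_i$ on $P_i=\operatorname{conv}(y_{i+1},\dots,y_N)$. Take $\varepsilon$ small enough for Lem. A.1(a) at index $L$, and for Lem. A.1(b) on every $P_i$ with $i<L$.

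Let $i$ be the least active index, and suppose $s_{a_i}(y_i)>2$. By the lemma, $b=e_\varepsilon(a_i,y_i)$ is $(h,\varepsilon)$-tight for some $h\notin S_i$. Thus $h=k_{i'}$ for some $i'<i$. No index below $i$ is active, so Eq. 3 gives $a_{i'}=b$. But then $i'$ is active, a contradiction.

**Step 2 (sampling).** For $k,k'\in\{0,\dots,m\}$, define

$$R(k\mid k')=(1-N^{-2})\,\mathbf 1\{k=k'\}+\frac{N^{-2}}{m+1}\ \in\ [N^{-3},1].$$

Draw a hidden point $u\sim\mu$, and write $H_i=(y_h,k_h)_{h\le i}$ for the history. For $i=1,\dots,N$:

1. Draw $y_i$ from the conditional law of $u$ given $H_{i-1}$, conditionally independently of $u$.
2. If $i<N$, draw $k_i$ from $R(\cdot\mid\chi(u;y_i,S_i))$.

The pairs $(H_{j-1},y_j)$ and $(H_{j-1},u)$ have the same law. So for $i<j$,

$$\mathbb P\big(\chi(y_j;y_i,S_i)\ne k_i\big)=\mathbb P\big(\chi(u;y_i,S_i)\ne k_i\big)\le N^{-2}.$$

A union bound over the $\binom N2$ pairs shows that the outcome is a ladder with probability greater than $1/2$.

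**Step 3 (each target remains random).** Put

$$W_i(v)=\prod_{h\le i}R\big(k_h\mid\chi(v;y_h,S_h)\big),\qquad Z_i=\int W_i\,d\mu,\qquad Z_0=1.$$

By Bayes' rule and induction, $u$ has $\mu$-density $W_i/Z_i$ given $H_i$. The symbol $k_i$ has probability $Z_i/Z_{i-1}$ given $(H_{i-1},y_i)$. Multiplying, the points and symbols have joint density

$$F=\frac{\prod_{1\le i<j\le N}R\big(k_i\mid\chi(y_j;y_i,S_i)\big)}{Z_1\cdots Z_{N-2}}$$

with respect to $\mu^N$ times counting measure.

Change one point $y_i$, keeping the other points and all symbols fixed. The sets $S_h$ do not change. At most $N-1$ factors of the numerator change, each by a factor of at most $N^3$. Each $W_h$ has at most one factor involving $y_i$, so each $Z_h$ also changes by a factor of at most $N^3$. Hence $F$ changes by a factor of at most $N^{6N}$.

It follows that, given the other points and all symbols, $y_i$ has $\mu$-density at most $N^{6N}$.

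**Step 4 (one anchor).** Put $\beta=\sup_{a\in Y^\circ}\mu(\operatorname{Star}_2(a))$. The conditioning in Step 3 determines $L$ and, when $i\le L$, the anchor $a_i$. So for every $\varepsilon>0$,

$$\mathbb P\big(i\le L\text{ and }s_{a_i}(y_i)\le2\big)\le N^{6N}\beta.$$

Sum over $i$ and let $\varepsilon\to0$ along a sequence. Steps 1 and 2 and Fatou's lemma give $\frac12<N^{6N+1}\beta$. Since $2N\le N^N$, we get $\beta>N^{-7N}$.

**Step 5 (many anchors).** Apply Step 4 repeatedly to $\mu$ conditioned on the unreached set, stopping if that set becomes null. After $A$ anchors the unreached mass is at most $(1-N^{-7N})^A\le\exp(-AN^{-7N})$. □

### A.2 Proof of Theorem 4.2

**Part (i).** Let $\Omega$ be the disk of radius $1+w$ about the origin, let $g_1(y)=\|y\|^2-1$, and let $\mu$ be uniform on the circle of radius $1+w/2$. A feasible chord $[a,y]$ misses the open unit disk, so it lies in a half-plane $\{x:v\cdot x\ge1\}$ with $\|v\|=1$. Both endpoints make an angle of at most $\alpha=\arccos\frac1{1+w}$ with $v$. Hence $\mu(\operatorname{Star}_1(a))\le2\alpha/\pi$, which tends to $0$ with $w$. □

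**Part (ii).** Put $d=m/2$ and $\Omega=[0,1]^d$. Impose $(y_i-c)^2\ge w^2$ for $i\le d$ and $c\in\{1/3,2/3\}$. Let $\mu$ be uniform on $Y^\circ$, whose volume is at least $1-4dw$.

Fix $a\in Y$ and first draw $y$ uniformly from the cube. Let $c_i=2/3$ if $a_i\le1/2$, and $c_i=1/3$ otherwise. Let $E_i$ be the event that $c_i$ lies between $a_i$ and $y_i$. These events are independent, each of probability $1/3$.

On $E_i$, the chord $a+t(y-a)$ is infeasible at $t_i=(c_i-a_i)/(y_i-a_i)$. The law of $t_i$ restricted to $E_i$ has density $(y_i-a_i)^2/|c_i-a_i|\le6$. So outside an event of probability $O_d(\sqrt w)$, uniformly in $a$, both of the following hold:

- $|y_i-a_i|\ge\sqrt w$ for all $i$.
- The $t_i$ for which $E_i$ occurs differ pairwise by more than $4d\sqrt w$.

By the first, each constraint removes a parameter interval of length at most $2\sqrt w$, so each gap has length at most $4d\sqrt w$. By the second, the $t_i$ then lie in different gaps.

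In this case $s_a(y)\le K$ requires that at most $K-1\le d/6$ of the events $E_i$ occur. Hoeffding's inequality (1963) states that $\mathbb P(\operatorname{Bin}(d,p)\le(p-\tau)d)\le e^{-2\tau^2d}$ for $\tau>0$. With $p=1/3$ and $\tau=1/6$ it gives

$$\mu(\operatorname{Star}_K(a))\le\frac{e^{-m/36}+O_d(\sqrt w)}{1-4dw}\le2e^{-m/36}$$

for small $w$. □

**Part (iii).** We use the cubics of Eq. 4.

**Step 1 (two directions with many gaps).** For $\zeta\ge1$,

$$F_i(\zeta,1,1,1)=(\zeta-2i)(\zeta-2i-1),\qquad G_i(\zeta,1,1,1)=\zeta-1+2i(2i-1)>0.$$

Consider $\zeta=\frac32,\frac52,\dots,2K+\frac32$. These $2K+1$ values alternate between making all constraints positive and making one negative, starting and ending with the former. Call this an *alternating pattern*.

By continuity there is $\rho\in(0,1)$ such that the pattern survives increasing each of the last three coordinates by at most $(2K+1)\rho$. Say that a coordinate of $\omega\in(0,\infty)^4$ *dominates* if it is at least $1/\rho$ times each of the others. If $\omega_0$ dominates, the ray $(1,1,1,1)+s\omega$ has an alternating pattern at the parameters $s=(\zeta-1)/\omega_0$. Reversing the coordinates exchanges $F_i$ and $G_i$, so the ray also has one if $\omega_3$ dominates.

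**Step 2 (at most six exceptions).** Put

$$t_h=\rho^{2h},\qquad u_h=(t_h,t_h^2,t_h^3)\quad(1\le h\le n),\qquad\Omega=\operatorname{conv}\{(t,t^2,t^3):t_n\le t\le1\}.$$

Fix $a\in\Omega$ and put $a_0=1$. The $a_k$ are moments of a probability measure on $[t_n,1]$. So they are positive, and Cauchy–Schwarz gives $a_1^2\le a_0a_2$ and $a_2^2\le a_1a_3$.

The cubics are homogeneous, and the scaling $x_k\mapsto t^kx_k$ multiplies $F_i$ by $t^3$ and $G_i$ by $t^6$. Their signs at $(u_h+sa)/(1+s)$ therefore equal their signs at $(1,1,1,1)+s\omega$, where $\omega_k=a_k/t_h^k$.

For $k<l$, the ratio $\omega_k/\omega_l$ is multiplied by at most $\rho^2$ when $h$ increases by one. It thus lies in $(\rho,1/\rho)$ for at most one $h$. There are six pairs $(k,l)$, so for all but six values of $h$ some coordinate dominates.

That coordinate is neither $\omega_1$ nor $\omega_2$, because $\omega_1^2\le\omega_0\omega_2$ and $\omega_2^2\le\omega_1\omega_3$. By Step 1, the chord $[u_h,a]$ has an alternating pattern.

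**Step 3 (strictly feasible targets).** For fixed $h$, let $D_h$ be the set of $a\in\Omega$ for which $\omega_0$ or $\omega_3$ dominates. It is compact. Having an alternating pattern is an open condition on the endpoints of a chord. So $u_h$ has a neighbourhood $U_h$ such that $[y,a]$ has an alternating pattern for all $y\in U_h$ and $a\in D_h$.

All constraints are positive at $u_h$, and $\Omega$ is the closure of its interior. We can therefore choose distinct points $y_h\in U_h\cap Y^\circ$. Every $a\in Y$ has $s_a(y_h)\ge K+1$ for all but six $h$. Take $\mu$ uniform on these $n$ points. □

### A.3 Proof of Theorem 4.3

Write $\hat y=(1,y)\in\mathbb R^{d+1}$, and let $B_j$ be the symmetric bilinear form with $B_j(\hat y,\hat y)=g_j(y)$. For $s\ge0$, the sign of $g_j$ at $(y+sa)/(1+s)$ is the sign of

$$Q_j(s)=g_j(y)+2sB_j(\hat y,\hat a)+s^2g_j(a).\tag{7}$$

**Lemma A.2 (Separation of scales).** *Every sequence $x_n$ in a Euclidean space has a subsequence that is either identically zero or of the form $x_n=\sum_{p=0}^ec_p(n)v_p$. Here the $v_p$ are fixed and orthonormal, $c_p(n)>0$, and $c_{p+1}(n)/c_p(n)\to0$.*

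*Proof.* If infinitely many terms are nonzero, pass to a subsequence with $x_n/\|x_n\|\to v_0$. Then $c_0=x_n\cdot v_0\sim\|x_n\|$. The remainder $x_n-c_0v_0$ lies in $v_0^\perp$ and is $o(c_0)$. Apply induction on the dimension to it. □

**Part (i).** Suppose there is no finite cover at $K=\kappa+1$. Let $w_1,w_2,\dots$ be dense in $Y^\circ$, and choose

$$y_n\in Y\setminus\bigcup_{i\le n}\operatorname{Star}_{\kappa+1}(w_i).\tag{8}$$

We will find one $w_i$ that reaches infinitely many $y_n$. Asymptotic notation refers to $n\to\infty$ along the chosen subsequences.

**Step 1 (a complete set of scales).** By Lem. A.2 we may assume $\hat y_n=\sum_{p=0}^ec_pv_p$. Put $c_p=0$ for $p>e$.

The set $Y^\circ$ is open in $\mathbb R^d$ and dense in $Y$. So we can choose $z_n\in Y^\circ$ with $\|z_n-y_n\|\le c_e(n)/n$, such that any $d+1$ of the $z_n$ are affinely independent. Apply Lem. A.2 to the component of $\hat z_n$ orthogonal to $v_0,\dots,v_e$. Every subsequence of $\hat z_n$ spans $\mathbb R^{d+1}$, so we obtain a full basis $v_0,\dots,v_d$ with

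$$\hat z_n=\sum_{p=0}^d\gamma_pv_p,\qquad\gamma_p>0,\qquad\gamma_{p+1}=o(\gamma_p),\qquad\gamma_p\sim c_p\ \ (p\le e).$$

Put $\gamma_{d+1}=0$.

**Step 2 (the anchor).** For a constraint $j$, write $b_{pq}=B_j(v_p,v_q)$. This matrix is nonzero because $Y^\circ\ne\emptyset$. Let $p=p(j)$ index its first nonzero row, and let $q=q(j)$ index the first nonzero entry of that row. Symmetry gives $q\ge p$.

Since $B_j(v_p,\hat z_n)\sim b_{pq}\gamma_q$, there is an $n_0$ such that $B_j(v_p,\hat z_{n_0})$ has the sign of $b_{pq}$ for every $j$. These are open conditions, so they also hold with some $w=w_i$ in place of $z_{n_0}$. Fix this $w$ and consider Eq. 7 with $y=y_n$ and $a=w$.

If $p>e$, then $B_j(\hat y_n,\hat w)=0$. If $p\le e$, then $B_j(\hat y_n,\hat w)\sim\gamma_pB_j(v_p,\hat w)$. So for large $n$, constraint $j$ can be violated on the chord only if $p\le e$ and $b_{pq}<0$. Call such a constraint *relevant*.

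**Step 3 (relevant constraints have small slack).** Let $j$ be relevant. For $x=\sum_r\xi_rv_r$, with either $\xi=\gamma$ or $\xi=c$,

$$B_j(x,x)=\xi_p\Big(b_{pp}\xi_p+2\sum_{r>p}b_{pr}\xi_r\Big)+O(\gamma_{p+1}^2).$$

For $\xi=\gamma$, the first term is negative and of order $\gamma_p\gamma_q$. Since $g_j(z_n)>0$, we get $\gamma_p\gamma_q=O(\gamma_{p+1}^2)$. This excludes $q=p$ and $q=p+1$. Hence $p\le d-2$.

For $\xi=c$, the first term is zero if $q>e$, and eventually negative otherwise. Hence $0\le g_j(y_n)=O(\gamma_{p+1}^2)$.

**Step 4 (each gap contains two scales).** By Steps 2 and 3, there are constants $C,C'>0$ such that for all relevant $j$, all large $n$ and all $s\ge0$,

$$Q_j(s)\le C\gamma_{p+1}^2-C'\gamma_ps+Cs^2.$$

Put $\theta=C'/(2C)$. For large $n$ the right side is negative at both $s=\theta\gamma_p$ and $s=\theta\gamma_{p+1}$. The set $\{s\ge0:Q_j(s)<0\}$ is an interval, because $g_j(w)>0$.

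Every gap contains one of these intervals. It therefore contains two of the $d$ distinct numbers $\theta\gamma_0,\dots,\theta\gamma_{d-1}$. Gaps are disjoint, so there are at most $\kappa$ of them. Thus $s_w(y_n)\le\kappa+1$ for infinitely many $n$, contradicting Eq. 8. □

**Part (ii).** We use the set $Y_d$ of Eq. 5, with $g_i=x_{2i-1}^2-x_{2i-2}x_{2i}$.

**Step 1 (regularity).** Given $x\in Y_d$ and $0<\delta<1$, keep $x'_0=1$ and put

$$x'_k=\begin{cases}\max\{(1-\delta)x_k,\ \delta\}&k\text{ odd},\\ \max\{(1-\delta)^3x_k,\ \delta^3\}&k\ge2\text{ even}.\end{cases}$$

Then $x'\in(0,1)^d$, and

$$x'_{2i-2}x'_{2i}\le\max\{(1-\delta)^3x_{2i-1}^2,\ \delta^3\}<(x'_{2i-1})^2.$$

So $x'\in Y_d^\circ$, and $x'\to x$ as $\delta\to0$. Hence $Y_d=\overline{Y_d^\circ}$.

Also $\operatorname{int}Y_d=Y_d^\circ$. Indeed, if $g_i$ vanishes at a point of $(0,1)^d$, then decreasing $x_{2i-1}$ violates it.

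**Step 2 (targets hidden from any fixed anchor).** For $0<\varepsilon<1$, define $y(\varepsilon)\in Y_d^\circ$ by

$$y_{2i-1}=\varepsilon^{4i-3},\qquad y_{2i}=\varepsilon^{4i}\qquad(1\le i\le\kappa),$$

with $y_d=1/2$ if $d$ is odd. Fix $a\in Y_d^\circ$. We evaluate the homogeneous constraints at $x=\hat y(\varepsilon)+s\hat a$ as $\varepsilon\to0$.

At $s=\varepsilon^{4i-3}$, we have $x_{2i-1}^2=O(\varepsilon^{8i-6})$ and $x_{2i-2}x_{2i}\sim a_{2i}\varepsilon^{8i-7}$. So constraint $i$ is violated.

At $s=\varepsilon^{4i-1}$, we have $x_k\sim\hat y_k$ for $k\le2i-1$, and $x_k\sim sa_k$ for $2i\le k\le2\kappa$. Hence $g_h\sim\varepsilon^{8h-6}>0$ for $h\le i$, and $g_h\sim s^2g_h(a)>0$ for $h>i$. So this point is feasible.

The parameters

$$\varepsilon^{4\kappa-1}<\varepsilon^{4\kappa-3}<\dots<\varepsilon^3<\varepsilon$$

are therefore alternately feasible and infeasible, and the chord ends at the feasible point $a$. Thus $s_a(y(\varepsilon))\ge\kappa+1$ for all small $\varepsilon$. For finitely many interior anchors, one $\varepsilon$ works for all of them. □

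**Remark (mutually unreachable targets).** Choose $\varepsilon_1,\varepsilon_2,\dots$ in turn, each small enough for Step 2 with all earlier points $y(\varepsilon_h)$ as anchors. Since $s_a(y)=s_y(a)$, none of these points reaches another at $K=\kappa$. This proves the last claim of Sec. 5.2.
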